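# On optimal values of convex stochastic programs with finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Chebyshev inequality for the infimum of a random convex function. If the function is real valued on a convex subset of $\mathbb R^n$, has variance at most $\sigma^2$ at each point, and has a mean that is bounded below, then its infimum is more than $\varepsilon$ below the infimum of its mean with probability $O(n^2\sigma^2/\varepsilon^2)$. No compactness, Lipschitz or light-tail condition is needed, and the order $n^2$ is optimal. This determines, up to absolute constants, the worst-case sample size for estimating an optimal value by sample average approximation under a variance bound. The proof constructs a multiplier for a semi-infinite system of moment constraints. The same construction gives a nonconstructive regret bound $O(n^{3/2}\sqrt T\log T)$ for bandit convex optimization with losses in $[0,1]$ chosen by an oblivious adversary.

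*Keywords:* Stochastic programming; Sample average approximation; Semi-infinite programming; Duality; Minimax problems

## 1. Introduction

Consider a stochastic program and its sample average approximation (SAA), with optimal values

$$v:=\inf_{x\in X}\big\{f(x):=\mathbb E[F(x,\xi)]\big\},\qquad \hat v_N:=\inf_{x\in X}\Big\{\hat f_N(x):=\frac1N\sum_{i=1}^NF(x,\xi^i)\Big\}.\tag{1.1}$$

Here $X\subset\mathbb R^n$ is a nonempty convex set, $F(\cdot,\xi):X\to\mathbb R$ is convex, and $\xi^1,\dots,\xi^N$ are independent copies of $\xi$. The estimator $\hat v_N$ is the usual statistical lower bound for validating a candidate solution (see [13]). Suppose that $v$ is finite and

$$\operatorname{Var}[F(x,\xi)]\le\sigma^2,\qquad x\in X.\tag{1.2}$$

Chebyshev's inequality then controls $\hat f_N(x)-f(x)$ at any one point. We ask what (1.2) implies about $\hat v_N-v$.

Sample size estimates for SAA have been studied at length. The classical estimate [18] requires light tails and involves the diameter of $X$ and a Lipschitz constant. Heavier tails are treated in [14] through moments of a modulus of continuity. The estimates in [9,12] avoid covering numbers, but use assumptions on gradients or subgradients. We know of no earlier estimate that uses (1.2) alone.

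Our starting point is the work of Shapiro [17]. He showed that, for semi-infinite programs with a nonempty bounded solution set, convexity and finite dimensionality give strong duality with no topological assumptions on the index set. We show that the same two properties remove the regularity assumptions from the sampling estimate. Under (1.2),

$$\operatorname{Prob}\{|\hat v_N-v|>\varepsilon\}\le c\,\frac{n^2\sigma^2}{N\varepsilon^2}\tag{1.3}$$

with an absolute constant $c$. Whenever its right-hand side is less than one, this bound is attained up to a constant factor. For affine integrands the factor $n^2$ can be replaced by $n$, so nonlinearity costs a further power of the dimension. We also treat moments of order $p\in(1,2)$.

Condition (1.2) is a semi-infinite system indexed by $x\in X$. A multiplier for it is a measure on $X$ that detects every convex function whose infimum is below $v-\varepsilon$. Measures of this kind were introduced by Bubeck and Eldan [4] and improved by Lattimore [11], with higher powers of $n$ and logarithmic factors. In sections 2 and 3 we obtain the optimal order in $n$, with no logarithmic factor. Section 4 proves (1.3) and its sharpness. Section 5 treats min–max problems, and lowers the power of $n$ in the adversarial bandit bound of [11] from $5/2$ to $3/2$.

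Throughout the article $n\ge1$, $p\in(1,\infty)$, and

$$q:=p/(p-1),\qquad \kappa:=90\,q\,(n+1).$$

We have not tried to optimize numerical constants.

## 2. Basic inequality

In this section we compare a convex function with finitely many convex functions that have smaller infima. We write each point of a cone as a positive combination of given vectors, and then integrate by parts along those vectors.

We begin with a known rescaling result, due to Barthe [2] and Forster [8], and include its short proof.

**LEMMA 2.1** *Let $b_1,\dots,b_M\in\mathbb R^d$ be such that any $d$ of them are linearly independent. Let $\mu$ be a probability vector with $0<\mu_j<1/d$ for all $j$. Then there are $c_j>0$ such that $a_j:=c_jb_j$ and $S:=\sum_j\mu_ja_ja_j^{\mathsf T}$ satisfy $a_j^{\mathsf T}S^{-1}a_j=d$ for all $j$.*

*Proof* For $s\in\mathbb R^M$, the Cauchy–Binet formula gives

$$\log\det\Big(\sum_j\mu_je^{s_j}b_jb_j^{\mathsf T}\Big)-d\langle\mu,s\rangle=\log\sum_{|I|=d}\gamma_I\exp\langle \mathbf 1_I-d\mu,s\rangle,$$

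where all $\gamma_I$ are positive. The convex hull of the indicator vectors $\mathbf 1_I$ is $\{y\in[0,1]^M:\sum_jy_j=d\}$, and $d\mu$ lies in its relative interior. The displayed function is therefore constant in the direction $(1,\dots,1)$ and coercive on the orthogonal complement, so it has a minimizer $s$. With $c_j:=e^{s_j/2}$, the vanishing of its gradient is the required identity. ■

Fix such vectors $a_j$ and put $K_{ij}:=a_i^{\mathsf T}S^{-1}a_j$. The matrix $K$ is symmetric, and

$$\sum_i\mu_iK_{ij}a_i=a_j,\qquad \sum_i\mu_iK_{ij}^2=d.\tag{2.1}$$

Consider the open convex cone $C:=\{\sum_j\mu_jw_ja_j:w_j>0\text{ for all }j\}$ and the function

$$\phi(w):=w^2/2+1/w,\qquad w>0.$$

For $z\in C$ define

$$\Psi(z):=\min\Big\{\sum_j\mu_j\phi(w_j):\ \sum_j\mu_jw_ja_j=z,\ \ w_j>0\Big\}.\tag{2.2}$$

The objective in (2.2) is strictly convex and has compact level sets in $(0,\infty)^M$. Hence there is a unique minimizer $w(z)$, the function $\Psi$ is convex, and the level sets of $\Psi$ are compact subsets of $C$.

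The multiplier rule gives $\phi'(w_j(z))=\langle\theta,a_j\rangle$ for some $\theta=\theta(z)$. Since $\phi'$ is a diffeomorphism of $(0,\infty)$ onto $\mathbb R$, the mapping

$$\theta\mapsto\sum_j\mu_j(\phi')^{-1}(\langle\theta,a_j\rangle)\,a_j$$

takes $\mathbb R^d$ onto $C$. Its Jacobian is positive definite, so it is a diffeomorphism. Thus $\theta$, $w$ and $\Psi$ are smooth, and $\nabla\Psi=\theta$.

Denote by $D_j$ the derivative in the direction $a_j$, and put

$$t_j:=D_j\Psi=\phi'(w_j)=w_j-w_j^{-2}.$$

Considering the cases $w_j\ge1$ and $w_j\le1$ separately, we see that $w_j$ and $w_j^{-2}$ are both at most $1+|t_j|$. Therefore

$$w_j\le1+|t_j|,\qquad 1\le\phi''(w_j)=1+2w_j^{-3}\le1+2(1+|t_j|)^{3/2}.\tag{2.3}$$

By (2.1), for small $|s|$ we have

$$\Psi(z+sa_j)\le\sum_i\mu_i\phi\big(w_i(z)+sK_{ij}\big),$$

with equality at $s=0$. Comparing second derivatives gives

$$0\le D_jt_j\le\sum_i\mu_iK_{ij}^2\,\phi''(w_i).\tag{2.4}$$

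Set $\beta:=28qd$, and let $\rho$ be the probability density on $C$ proportional to $e^{-\beta\Psi}$. The quantities $w_j$, $1/w_j$ and $\|z\|$ are bounded by a multiple of $\Psi$. Hence $\rho$ is well defined, and every power of $\Psi$ is integrable with respect to it.

Let $u$ be locally Lipschitz on $C$, with $|u|$ and $|D_ju|$ bounded a.e. by a polynomial in $\Psi$. A line parallel to $a_j$ that meets $C$ does so in an open interval. At both ends of that interval $\Psi\to\infty$, and so $u\rho\to0$. Integrating along these lines, we obtain

$$\int_C(D_ju)\,\rho\,dz=\beta\int_Cu\,t_j\,\rho\,dz.\tag{2.5}$$

For a family $y=(y_j(z))$ write $\|y\|_r:=\big(\sum_j\mu_j\int_C|y_j|^r\rho\,dz\big)^{1/r}$. Define

$$\delta_j:=D_j(w_j\rho)/\rho=D_jw_j-\beta t_jw_j.$$

The point of the next estimate is that it depends neither on the number of the vectors $a_j$ nor on their position.

**LEMMA 2.2** *We have $\|\delta\|_{2q}\le63qd$.*

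*Proof* Put $m:=2q$, so that $\beta=14md$. Let $s:=\|t\|_{2m}$, which is finite, and let $Dt$ denote the family $(D_jt_j)$.

By (2.1), the numbers $P_{ji}:=\mu_iK_{ij}^2/d$ satisfy $\sum_iP_{ji}=1$ and $\sum_j\mu_jP_{ji}=\mu_i$. Jensen's inequality, (2.4) and (2.3) then give

$$\|Dt\|_m\le d\,\|\phi''(w)\|_m\le d\big(1+2(1+s)^{3/2}\big).\tag{2.6}$$

Apply (2.5) to $u=|t_j|^{2m-2}t_j$, multiply by $\mu_j$ and sum over $j$. By Hölder's inequality,

$$\beta s^{2m}=(2m-1)\sum_j\mu_j\int_C|t_j|^{2m-2}(D_jt_j)\,\rho\,dz\le2m\,s^{2m-2}\|Dt\|_m.$$

Together with (2.6), this yields

$$7s^2\le1+2(1+s)^{3/2}.$$

For $s\ge1$ the right-hand side is at most $(1+2^{5/2})s^2<7s^2$. Hence $s<1$, and (2.6) gives $\|Dt\|_m\le7d$.

Finally, $D_jw_j=D_jt_j/\phi''(w_j)$. By (2.3) and the Cauchy–Schwarz inequality,

$$\|\delta\|_m\le\|Dt\|_m+\beta s(1+s)\le7d+56qd\le63qd.\qquad■$$

We can now prove the inequality on which the rest of the article depends.

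**PROPOSITION 2.3** *Let $X\subset\mathbb R^n$ be a nonempty convex set and $f,g_1,\dots,g_M:X\to\mathbb R$ be convex functions. Suppose that, for some $\tau\in\mathbb R$ and $\varepsilon>0$,*

$$\inf_Xf\ge\tau+\varepsilon\quad\text{and}\quad\inf_Xg_j<\tau,\quad j=1,\dots,M.$$

*Then for every probability vector $\mu\in\mathbb R^M$ there is a point $x\in X$ such that*

$$\sum_j\mu_j|g_j(x)-f(x)|^p\ge\kappa^{-p}\varepsilon^{p-1}\big(f(x)-\tau\big).\tag{2.7}$$

*Proof* The assertion is immediate if $X$ is a singleton. Otherwise we pass to the affine hull of $X$, which can only decrease $\kappa$, and assume that $X$ has nonempty interior. Put $d:=n+1$. Discard the indices with $\mu_j=0$. Repeat each remaining function $d+1$ times, dividing its weight equally among the copies. We then have $0<\mu_j<1/d$.

By convexity, each set $\{x\in\operatorname{int}X:g_j(x)<\tau\}$ is nonempty and open. Choose points $u_j$ in these sets so that any $d$ of the vectors $b_j:=(1,u_j)$ are linearly independent. Apply the preceding construction to these vectors.

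Write $z\in C$ as $z=z_0(1,x(z))$. Then $z_0=\sum_j\mu_jw_jc_j>0$, and $x(z)$ belongs to the polytope $\operatorname{conv}\{u_1,\dots,u_M\}\subset\operatorname{int}X$. On the cone over this polytope define

$$\bar f(z):=z_0f(x(z)),\qquad\bar g_j(z):=z_0g_j(x(z)),\qquad H_j:=\bar g_j-\bar f.$$

These functions are Lipschitz, and $\bar f$ and $\bar g_j$ are convex and positively homogeneous. In particular,

$$\bar g_j(z+sa_j)\le\bar g_j(z)+s\,c_jg_j(u_j),\qquad s>0,$$

and hence $D_j\bar g_j\le c_j\tau$ a.e. on $C$. Euler's identity and the constraint in (2.2) give, for a.e. $z\in C$,

$$\bar f(z)=\langle\nabla\bar f(z),z\rangle=\sum_j\mu_jw_jD_j\bar f\le\tau z_0-\sum_j\mu_jw_jD_jH_j.$$

Integrate this inequality against $\rho$ and apply (2.5) with $u=w_jH_j$. We obtain

$$\int_Cz_0\big(f(x(z))-\tau\big)\rho\,dz\le\sum_j\mu_j\int_Cz_0\,(g_j-f)(x(z))\,\delta_j\,\rho\,dz.\tag{2.8}$$

Let $\tilde\rho$ be the probability density proportional to $z_0\rho$. Since $\rho$ is log-concave, so is the density of its marginal $z_0$ (Prékopa [15]). A nonnegative random variable $Z$ with a log-concave density satisfies $\mathbb E[Z^2]\le2(\mathbb E[Z])^2$ (see [10]). The Cauchy–Schwarz inequality and Lemma 2.2 therefore give

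$$\Big(\sum_j\mu_j\int_C|\delta_j|^q\tilde\rho\,dz\Big)^{1/q}\le2^{1/(2q)}\|\delta\|_{2q}\le\kappa.$$

Put $R:=\int_C(f(x(z))-\tau)\tilde\rho\,dz$, and note that $R\ge\varepsilon$. By (2.8) and Hölder's inequality,

$$\int_C\sum_j\mu_j|(g_j-f)(x(z))|^p\,\tilde\rho\,dz\ge\kappa^{-p}R^p\ge\kappa^{-p}\varepsilon^{p-1}R.$$

Thus (2.7) holds on average with respect to $\tilde\rho$, and hence at some point $x=x(z)$. ■

The idea of moving a point slightly toward a minimizer, and comparing the two function values, also underlies the kernel method of Bubeck, Eldan and Lee [5]. Here the moves are infinitesimal, and the weights (2.2) make their average exactly radial.

## 3. Duality and tail bounds

We use the following duality result [17, Proposition 3.4 and (3.15)–(3.17)]. Let $Y\subset\mathbb R^M$ be nonempty, convex and compact, let $\Omega$ be any nonempty set, and let $h(\cdot,\omega):\mathbb R^M\to\mathbb R$ be convex for every $\omega\in\Omega$. Then, provided the left-hand side is finite,

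$$\min_{y\in Y}\sup_{\omega\in\Omega}h(y,\omega)=\sup_{\lambda}\min_{y\in Y}\sum_{\omega\in\Omega}\lambda(\omega)h(y,\omega),\tag{3.1}$$

where $\lambda$ ranges over the finitely supported probability measures on $\Omega$.

**PROPOSITION 3.1** *Let $Q\subset\mathbb R^n$ be nonempty, convex and compact. Let $f:Q\to\mathbb R$ be continuous and convex, with $f\ge\tau+\varepsilon$ for some $\tau\in\mathbb R$ and $\varepsilon>0$. Then there is a probability measure $\pi$ on $Q$ such that*

$$\int_Q\frac{|g-f|^p}{f-\tau}\,d\pi\ge\kappa^{-p}\varepsilon^{p-1}\tag{3.2}$$

*for every continuous convex function $g:Q\to\mathbb R$ with $\min_Qg<\tau$.*

*Proof* Take finitely many such functions $g_1,\dots,g_M$. Apply (3.1) with $Y$ the unit simplex, $\Omega:=Q$ and

$$h(\mu,x):=\sum_j\mu_j\frac{|g_j(x)-f(x)|^p}{f(x)-\tau}.$$

By Proposition 2.3, the left-hand side of (3.1) is at least $\kappa^{-p}\varepsilon^{p-1}$. Hence there are probability measures that satisfy (3.2) for $g_1,\dots,g_M$ with arbitrarily small error. The probability measures on $Q$ form a weakly compact set, so one of them satisfies these $M$ inequalities exactly.

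For each $g$, inequality (3.2) defines a weakly closed set of probability measures. We have shown that these sets have the finite intersection property. By compactness they have a common element. ■

This multiplier gives our main result.

**THEOREM 3.2** *Let $X\subset\mathbb R^n$ be a nonempty convex set, and let $f:X\to\mathbb R$ be convex with $v:=\inf_Xf$ finite. Let $G(x,\xi)$ be real valued, convex in $x\in X$ and measurable in $\xi$. Suppose that, for some $\varepsilon>0$ and $\sigma\ge0$,*

$$\mathbb E|G(x,\xi)-f(x)|^p\le\sigma^p\Big(1+\frac{f(x)-v}{\varepsilon}\Big),\qquad x\in X.\tag{3.3}$$

*Then*

$$\operatorname{Prob}\Big\{\inf_{x\in X}G(x,\xi)<v-\varepsilon\Big\}\le\Big(\frac{90\,q\,(n+1)\,\sigma}{\varepsilon}\Big)^p.\tag{3.4}$$

*Proof* Take a dense sequence in the relative interior of $X$, and let $Q_k$ be the convex hull of its first $k$ terms. A real valued convex function on $X$ is continuous on each $Q_k$, and its minima over $Q_k$ decrease to its infimum over $X$. Hence $G$ is jointly measurable when $x$ is restricted to $Q_k$. Moreover, the event in (3.4) is the increasing union of the measurable events

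$$E_k:=\Big\{\min_{x\in Q_k}G(x,\xi)<v-\varepsilon\Big\}.$$

Let $\pi_k$ be the measure given by Proposition 3.1 for $Q_k$ and $\tau:=v-\varepsilon$. It does not depend on $\xi$. By Tonelli's theorem and (3.3),

$$\kappa^{-p}\varepsilon^{p-1}\operatorname{Prob}(E_k)\le\int_{Q_k}\frac{\mathbb E|G(x,\xi)-f(x)|^p}{f(x)-v+\varepsilon}\,d\pi_k(x)\le\frac{\sigma^p}{\varepsilon}.$$

Letting $k\to\infty$ proves (3.4). ■

If the $p$th moments in (3.3) are at most $\sigma^p$, then (3.3) holds for every $\varepsilon>0$. The condition also allows these moments to grow linearly with $f(x)-v$.

For no fixed $p$ can the order of $n$ in (3.4) be improved. To see this, put $k:=\lceil p\rceil$ and suppose that $n+1\ge k$. Let $X$ be the $n$-dimensional unit simplex in $\mathbb R^{n+1}$, and let $I$ be a uniformly distributed $k$-element set of coordinates. Take $f:=0$ and $G(x,I):=-\min_{i\in I}x_i$. By Maclaurin's inequality,

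$$\mathbb E|G(x,I)|^p\le\Big(\mathbb E\prod_{i\in I}x_i\Big)^{p/k}\le(n+1)^{-p},\tag{3.5}$$

whereas $\inf_XG(\cdot,I)=-1/k$ for every $I$. Thus $\kappa$ cannot be replaced by a number smaller than $(n+1)/k$. A related lower bound, for the information ratio of convex bandits, was obtained in [1].

## 4. Sample size estimates

We return to problem (1.1), take $p\in(1,2]$, and make the following assumptions.

**Assumption (A1)** The set $X\subset\mathbb R^n$ is nonempty and convex. The function $F(x,\xi)$ is real valued, convex in $x\in X$ and integrable in $\xi$. The optimal value $v$ is finite.

**Assumption (A2)** For every $x\in X$, $\mathbb E|F(x,\xi)-f(x)|^p\le\sigma^p$.

For $\sigma,\varepsilon>0$ and $N\ge1$, put

$$B:=\frac1{N^{p-1}}\Big(\frac{(n+1)\sigma}{\varepsilon}\Big)^p.$$

**THEOREM 4.1** *Let $p\in(1,2]$.*

(i) *Under assumptions* (A1) *and* (A2),

$$\operatorname{Prob}\{|\hat v_N-v|>\varepsilon\}\le3(90q)^pB.$$

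(ii) *For all $n,N\ge1$ and $\sigma,\varepsilon>0$, there is a problem satisfying* (A1) *and* (A2)*, with $X$ a simplex, $\xi$ finitely supported and $F(\cdot,\xi)$ piecewise linear, such that*

$$\operatorname{Prob}\{\hat v_N<v-\varepsilon\}\ge\min\{1/4,\ B/200\}.$$

*Proof* (i) The inequality of von Bahr and Esseen [19] states that $\mathbb E|\sum_iZ_i|^p\le2\sum_i\mathbb E|Z_i|^p$ for independent centered random variables $Z_i$ and $p\in[1,2]$. Hence

$$\mathbb E|\hat f_N(x)-f(x)|^p\le2\sigma^pN^{1-p},\qquad x\in X.$$

Theorem 3.2, applied to $\hat f_N$, gives $\operatorname{Prob}\{\hat v_N<v-\varepsilon\}\le2(90q)^pB$. Markov's inequality, applied along a minimizing sequence of $f$, gives $\operatorname{Prob}\{\hat v_N>v+\varepsilon\}\le2B$. Adding the two bounds proves (i).

(ii) Let $d:=n+1$, and identify the unit simplex $X$ of $\mathbb R^d$ with a subset of $\mathbb R^n$. Put

$$D:=5N\varepsilon,\qquad r:=\min\Big\{\frac1{2N},\Big(\frac{\sigma d}{2D}\Big)^p\Big\}.$$

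With probability $1-r$ let $F(\cdot,\xi)=0$. With probability $r$, choose a pair $\{i,j\}$ of distinct indices uniformly and let

$$F(x,\xi):=-D\min\{x_i,x_j\}.\tag{4.1}$$

By (3.5), the $L_p$ norm of $F(x,\cdot)$ is at most $Dr^{1/p}/d\le\sigma/2$, so (A2) holds. The same estimate gives

$$v\ge-Dr/d\ge-D/(4N).$$

If the sample contains a pair $\{i,j\}$, evaluation at the point with $x_i=x_j=1/2$ shows that

$$\hat v_N\le-D/(2N)\le v-5\varepsilon/4.$$

This happens with probability $1-(1-r)^N\ge Nr/2\ge\min\{1/4,B/200\}$. ■

In particular, let $p=2$ and $\alpha\in(0,1/4)$. The sample size that guarantees $|\hat v_N-v|\le\varepsilon$ with probability $1-\alpha$, for all problems satisfying (A1) and (A2), is of order

$$1+\frac{n^2\sigma^2}{\alpha\,\varepsilon^2}.$$

Example (4.1) is a two-stage linear program: components are stocked in advance, and an occasional large order requires two of them.

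The situation is different when $F(\cdot,\xi)$ is affine. The random variables $\hat f_N(x)-f(x)$ then span a subspace of $L_2$ of dimension at most $n+1$. Expansion in an orthonormal basis and the Cauchy–Schwarz inequality give $\mathbb E\sup_X|\hat f_N-f|^2\le(n+1)\sigma^2/N$. A sample size linear in $n$ is therefore enough in that case.

**PROPOSITION 4.2** *Suppose that* (A1) *and* (A2) *hold with $p=2$. Then*

$$0\le v-\mathbb E[\hat v_N]\le\frac{360(n+1)\sigma}{\sqrt N}.$$

*For all $n\ge2$, $N\ge1$ and $\sigma>0$, there is such a problem with $v-\mathbb E[\hat v_N]\ge(n+1)\sigma/(50\sqrt N)$.*

*Proof* Since $\hat v_N\le\hat f_N(x)$ for every $x$, we have $\mathbb E[\hat v_N]\le v$. The variance of $\hat f_N(x)$ is at most $\sigma^2/N$. Theorem 3.2, with $\kappa=180(n+1)$, therefore gives

$$\mathbb E[(v-\hat v_N)_+]\le\int_0^\infty\min\Big\{1,\frac{\kappa^2\sigma^2}{N\varepsilon^2}\Big\}\,d\varepsilon=\frac{2\kappa\sigma}{\sqrt N}.$$

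For the lower bound, use (4.1) with $r:=1/(2N)$ and $D:=\sigma d/(2\sqrt r)$. In this example $\hat v_N\le0$ always, and $d\ge3$. Hence

$$v-\mathbb E[\hat v_N]\ge\frac D{2N}\Big(1-e^{-1/2}-\frac1d\Big)\ge\frac{\sigma d}{50\sqrt N}.\qquad■$$

For $N=1$, Proposition 4.2 bounds the expected value of perfect information by $360(n+1)\sigma$.

These results concern optimal values. Without a Lipschitz condition, an SAA minimizer can be poor even for bounded integrands in dimension two (Feldman [6]). Our lower bounds concern the SAA estimator, and do not exclude better estimators of $v$.

## 5. Min–max problems

Consider the stochastic version of the min–max problem studied in [17], with optimal value

$$\vartheta:=\min_{x\in X}\sup_{\omega\in\Omega}\big\{h(x,\omega):=\mathbb E[H(x,\omega,\xi)]\big\}.\tag{5.1}$$

Denote by $\hat h_N$ the sample average of $H$, and by $\hat\vartheta_N$ the corresponding optimal value.

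**Assumption (B1)** The set $X\subset\mathbb R^n$ is nonempty, convex and compact, $\Omega$ is a nonempty set, and $\vartheta$ is finite.

**Assumption (B2)** The function $H(x,\omega,\xi)$ is real valued, convex in $x\in\mathbb R^n$ and integrable in $\xi$. Its variance is at most $\sigma^2$ for every $(x,\omega)\in X\times\Omega$.

Since $\Omega$ is arbitrary, probabilities in the next statement are outer probabilities.

**PROPOSITION 5.1** *Under assumptions* (B1) *and* (B2)*, for every $\varepsilon>0$,*

$$\operatorname{Prob}\{\hat\vartheta_N<\vartheta-\varepsilon\}\le\frac{180^2(n+1)^2\sigma^2}{N\varepsilon^2}.$$

*If, moreover, $\Omega\subset\mathbb R^k$ is convex and $H$ is concave in $\omega$, then the same bound, with $k$ in place of $n$, holds for $\operatorname{Prob}\{\hat\vartheta_N>\vartheta+\varepsilon\}$.*

*Proof* Let $\eta\in(0,\varepsilon)$. By (3.1), there is a finitely supported probability measure $\lambda$ with

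$$\min_{x\in X}\sum_\omega\lambda(\omega)h(x,\omega)\ge\vartheta-\eta.$$

The random convex function $\sum_\omega\lambda(\omega)\hat h_N(\cdot,\omega)$ has variance at most $\sigma^2/N$ at each point of $X$. Its minimum over $X$ is at most $\hat\vartheta_N$. Apply Theorem 3.2 with $\varepsilon-\eta$ in place of $\varepsilon$, and let $\eta\downarrow0$.

For the second assertion, let $\bar x$ solve (5.1). Then $\hat\vartheta_N\le\sup_\omega\hat h_N(\bar x,\omega)$, and we apply Theorem 3.2 to $-\hat h_N(\bar x,\cdot)$ on $\Omega$. ■

We end with a sequential min–max problem, known as bandit convex optimization. Let $X\subset\mathbb R^n$ be compact and convex, with nonempty interior. An adversary fixes in advance convex functions $\ell_1,\dots,\ell_T:X\to[0,1]$. At time $t$ a player chooses $x_t\in X$, possibly at random, and observes only $\ell_t(x_t)$. The player's regret is

$$\mathbb E\sum_{t=1}^T\ell_t(x_t)-\inf_{x\in X}\sum_{t=1}^T\ell_t(x).$$

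The reduction to a Bayesian problem in the next proof is that of Bubeck, Dekel, Koren and Peres [3]. The entropy argument is due to Russo and Van Roy [16]. The new ingredient is inequality (5.2).

**THEOREM 5.2** *There is an absolute constant $c$ such that, for every such set $X$ and every $T\ge2$, the player has a strategy whose regret is at most $c\,n^{3/2}\sqrt T\log T$ against every sequence of convex losses $\ell_t:X\to[0,1]$ fixed in advance.*

*Proof* The regret never exceeds $T$, so we may assume that $T>n$. Take $p=2$, so that $\kappa=180(n+1)$.

We first discretize. By John's theorem, after an affine change of variables $X$ contains the unit ball and is contained in the concentric ball of radius $n$. Put $X':=(1-1/T)X$. The ball of radius $1/T$ around any point of $X'$ lies in $X$, so every convex function from $X$ to $[0,1]$ is $T$-Lipschitz on $X'$. Choose a $T^{-4}$-net $A\subset X'$ with $|A|\le(3T^5)^n$. By convexity and the Lipschitz bound,

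$$\min_{a\in A}\sum_t\ell_t(a)\le\inf_{x\in X}\sum_t\ell_t(x)+2.$$

It is therefore enough to bound the regret relative to $A$.

Restrict the player to points of $A$. After each observation, let the player draw a bit with mean $\ell_t(x_t)$ and retain only that bit. There are finitely many deterministic strategies mapping strings of bits to points of $A$. Their mixtures form a simplex, on which the regret is linear.

Apply (3.1) to this simplex, with $\Omega$ the set of all loss sequences. It remains to bound the average regret when the loss sequence has a known, finitely supported distribution. We may use a randomized strategy for this purpose, since some realization of its randomization does at least as well.

Let $a^*\in A$ be a minimizer of $\sum_t\ell_t$ over $A$, chosen by a fixed rule. Condition on the actions and bits before time $t$. Let $\mu_a$ be the conditional probability that $a^*=a$. For $\mu_a>0$, let $g_a$ be the conditional expectation of $\ell_t$ given also that $a^*=a$. Put

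$$f:=\sum_a\mu_ag_a,\qquad v:=\min_{X'}f,\qquad V(x):=\sum_a\mu_a\big(g_a(x)-f(x)\big)^2.$$

We claim that there is a random point $y\in X'$ such that

$$\mathbb E[f(y)]-\sum_a\mu_ag_a(a)\le\frac2T+3\kappa\sqrt{\mathbb E[V(y)]\log T}.\tag{5.2}$$

Put $\Delta_a:=v-g_a(a)$ and $\Delta:=\sum_a\mu_a(\Delta_a)_+$, and let $x^\circ$ minimize $f$ on $X'$. If $\Delta\le2/T$, take $y=x^\circ$.

Otherwise let $m(s):=\sum_{a:\Delta_a>s}\mu_a$. Since $\Delta_a\le1$, we have $\int_{\Delta/2}^1m(s)\,ds\ge\Delta/2$. Also $\int_{\Delta/2}^1ds/s<\log T$. Hence there is $s\in[\Delta/2,1]$ with

$$s\,m(s)\ge\frac{\Delta}{2\log T}.$$

Apply Proposition 2.3 on $X'$ to the functions $g_a$ with $\Delta_a>s$, using the weights $\mu_a/m(s)$, $\tau:=v-s$ and $\varepsilon:=s$. We obtain a point $x\in X'$ such that, with $R:=f(x)-v+s\ge\Delta/2$,

$$V(x)\ge\frac{m(s)\,sR}{\kappa^2}\ge\frac{\Delta R}{2\kappa^2\log T}.$$

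Let $y=x$ with probability $\Delta/(2R)$, and $y=x^\circ$ otherwise. The left-hand side of (5.2) is then at most $3\Delta/2$, while $\mathbb E[V(y)]\ge\Delta^2/(4\kappa^2\log T)$. This proves (5.2).

The player draws $y$ and takes $x_t$ to be a nearest point of $A$. This rounding changes $f$ by at most $T^{-3}$ and $\sqrt V$ by at most $2T^{-3}$. Let $r_t$ and $V_t$ be the conditional expectations of $\ell_t(x_t)-\ell_t(a^*)$ and $V(x_t)$, given the history before time $t$. Since $\kappa\le180T$, inequality (5.2) gives

$$r_t\le c'/T+3\kappa\sqrt{V_t\log T}$$

with an absolute constant $c'$.

Given the history and $x_t$, the next bit has mean $f(x_t)$. Given also that $a^*=a$, it has mean $g_a(x_t)$. By Pinsker's inequality, the conditional mutual information between $a^*$ and the action and bit at time $t$ is at least $2\mathbb E[V_t]$. The chain rule for mutual information gives $2\sum_t\mathbb E[V_t]\le\log|A|$. By the Cauchy–Schwarz inequality,

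$$\sum_t\mathbb E[r_t]\le c'+3\kappa\sqrt{\tfrac12\,T\log T\,\log|A|}.$$

Since $\log|A|\le n\log(3T^5)$, the assertion follows. ■

The best earlier bound known to us for this adversarial problem is $O(n^{5/2}\sqrt T\log T)$, due to Lattimore [11]. The power $n^{3/2}$ was conjectured in [5]. It had been reached, up to logarithmic factors, for stochastic losses under geometric conditions on $X$ (see [7]). Theorem 5.2 does not provide an efficient algorithm, and we do not prove a matching lower bound for the regret.
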